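# Count-Hiding Anchors: Sharp Limits for Gaussian Features in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor-based federated learning aligns clients through shared category means. Weighted aggregation of these means uses each client's sample count, which may be confidential. FedFM offers uniform aggregation as an alternative, but the uploaded means themselves reveal the counts. We determine how accurate an anchor can be when the counts are hidden. We consider $K$ clients, $d$-dimensional Gaussian features with known covariance, i.i.d. counts $n$ from a known finitely supported law $q$, and arbitrary interactive protocols without secure aggregation. Leakage is the $\chi^2$-information $\rho$ about a client's count, for an observer who also knows the population mean. For positive counts, as $\rho\to0$ and $K\rho/d\to\gamma$, we find the optimal mean squared error with its exact constant. It corresponds to $V_q(\gamma)$ samples per client, a value that ranges from the smallest count at $\gamma=0$ to $(\mathbb E\sqrt n)^2$ at $\gamma=\infty$. With one handshake and a fixed prior, the limit is the smallest count, however many clients take part. When clients may lack the category altogether, the transition occurs at $\rho\asymp(d/K)\log(K/d)$.

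## I. Introduction

Federated learning trains a model on data that remain with the clients. When these data differ, the local feature spaces can drift apart. FedFM, introduced by Ye et al. [1], counters this drift with *anchors*. Each client averages its features within each category, the server aggregates these averages, and local training pulls features toward the result.

The natural aggregation rule weights clients by their sample counts, and so discloses their category distributions. Ye et al. therefore also propose an unweighted mean, for which no counts are uploaded, and report almost the same classification accuracy. However, an average of $n$ features has variance proportional to $1/n$. In high dimension the server can read this variance from the uploads.

Existing privacy tools answer different questions. Secure aggregation requires a cryptographic setup. Local differential privacy protects the samples themselves and pays for this in accuracy. Neither tells us the price of hiding only the counts.

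In this paper, we determine that price for Gaussian features and i.i.d. counts, in the limit of small leakage. We measure accuracy by the *effective count*, the number of samples per client that would give the same anchor error. The optimal protocol repeatedly asks clients for residuals from the current anchor. As the anchor improves, clients with more data can send stronger signals without standing out.

The main difficulty is to exclude nonlinear protocols with arbitrarily many handshakes. We do so with a key lemma that compares any protocol with a signed mixture of its client types. Diagonalizing the resulting inequalities recovers exactly the performance of our protocol.

Our contributions, all under Assumptions 1–3 below, are the following.

1. For positive counts, we obtain the exact limit of the optimal effective count as $\rho\to0$ and $K\rho/d\to\gamma$, for every $\gamma\in[0,\infty]$. It has a closed form for small $\gamma$.
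2. We prove that one handshake with a fixed prior yields only the smallest count as $\rho\to0$. For positive counts, two handshakes yield $(\mathbb E\sqrt n)^2$ when $K\rho/d\to\infty$, and further handshakes add nothing in this limit.
3. When the count can be zero, we locate the transition between effective counts $0$ and $(\mathbb E\sqrt n)^2$ at $\rho\asymp(d/K)\log(K/d)$.

Section II discusses earlier work and Section III gives the model. Section IV constructs the protocol, Section V states its optimality, and Section VI treats one handshake and missing categories. Proofs are in the Appendix.

## II. Related Work

### A. Anchors and Category Distributions

FedFM [1] and FedProto [2] exchange category means. CCVR [3] models each category as Gaussian and uploads its count. FedCOF [4] estimates covariances from local means and known counts, and the leak in Section III-B uses the same variance identity in reverse. Secure aggregation [5] can conceal individual uploads. We study the case in which the server sees them.

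### B. Private Estimation with Unequal Sample Sizes

Cummings et al. [6] allow private sample sizes but use a trusted curator. The closest work is by Pla, Richard and Vono [7]. They study bounded scalar data with random counts under sequential, user-level $\epsilon$-local differential privacy. For large $K$ they obtain the rate $1/(K\epsilon^2(\mathbb E\sqrt n)^2)$, up to logarithmic factors. The quantity $(\mathbb E\sqrt n)^2$, and the scaling of residuals from a pilot estimate by $\sqrt n$, both appear in their work.

Their lower bound uses the privacy of the samples, so it does not apply when only counts are protected. Our converse holds under this weaker requirement, in every dimension and with full interaction, and it has the exact constant. Steinberger [8] obtains exact constants for scalar parameters under ordinary local privacy, and Barnes et al. [9] bound Fisher information under that constraint.

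Protecting a selected attribute under a data model follows the Pufferfish approach [10], and $\chi^2$-information is used as a privacy measure in [11]. We also borrow residual feedback from Schalkwijk and Kailath [12], an auxiliary noisy observation from Ozarow [13], an exponential martingale inequality from Delyon [14], and the van Trees inequality [15].

**Table I.** Limiting effective counts for positive counts and a fixed prior. Only handshakes that carry anchors are counted. In the example, $n=2500$ with probability $0.1$ and $n=278$ otherwise, which models one dominant category among ten.

| Rule | Counts hidden | Handshakes | Effective count | Example |
|---|---|---|---|---|
| Weighted [1] | no | 1 | $\mathbb E n$ | 500 |
| Uniform [1] | no | 1 | $1/\mathbb E[1/n]$ | 305 |
| Optimal, any $K$ | yes | 1 | $\min n$ | 278 |
| Optimal, $K\rho/d\to\gamma$ | yes | unlimited | $V_q(\gamma)$ | 278 to 400 |
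| Optimal, $K\rho/d\to\infty$ | yes | 2 or more | $(\mathbb E\sqrt n)^2$ | 400 |

## III. Preliminaries

### A. Notations

We study one category during one anchor update, with the feature extractor fixed. Let $q$ be a probability law whose support $\mathcal D$ is a finite set of at least two nonnegative integers. Write
$$m=\min\mathcal D,\quad \bar n=\max\mathcal D,\quad M_1=\mathbb E_q n,\quad M_{1/2}=(\mathbb E_q\sqrt n)^2 .$$
Then $m<M_{1/2}<M_1$. Functions on $\mathcal D$ carry the inner product $\langle g,h\rangle_q=\mathbb E_q[gh]$. For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

**Assumption 1** (Counts). *The counts $n_1,\dots,n_K$ are i.i.d. with the public law $q$.*

**Assumption 2** (Features). *The population anchor $\mu\sim\mathcal N(0,I_d/N_0)$ is independent of the counts, where $N_0>0$ is known. Given $\mu$ and the counts, client $k$ holds $n_k$ features, and all features are independent $\mathcal N(\mu,I_d)$.*

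**Assumption 3** (Protocol). *There is a finite number of handshakes. In each, every client sends a real vector of any length. It is a measurable function of the client's count, features and independent private coins, the public coins, and all messages from earlier handshakes. The transcript $\Pi$ contains the public coins and all messages. The server outputs $\hat{\mathbf a}(\Pi)$.*

A known covariance reduces to $I_d$ by whitening. For a fresh feature, the expected $\ell_2$ matching loss of an anchor $\mathbf a$ is $d+\|\mathbf a-\mu\|^2$. We therefore define the *effective count* $V$ by
$$\mathbb E\|\hat{\mathbf a}-\mu\|^2=\frac{d}{N_0+KV}.$$

Let $\mathcal F=\sigma(\Pi,\mu)$. The *leakage* of client $k$ is
$$\rho_k=\sum_n q_n\,\mathbb E(x_{k,n}-1)^2,\qquad x_{k,n}=\frac{\mathbb P(n_k=n\mid\mathcal F)}{q_n}.$$
Including $\mu$ in $\mathcal F$ lets the guarantee survive side information about the category, such as a test set held by the server.

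A protocol is *$\rho$-hiding* if $\max_k\rho_k\le\rho$. A bound on the average suffices, because a public random permutation of the clients' roles equalizes the $\rho_k$. Let $V^*(K,d,\rho)$ be the supremum of $V$ over $\rho$-hiding protocols.

Suppose that, for each $\mu$, the transcript laws for any two values of $n_k$ are $(\epsilon,\delta)$-indistinguishable, with $\epsilon\le1$. Then the bounded variable $x_{k,n}$ has expected distance at most $2\delta$ from $[e^{-\epsilon},e^{\epsilon}]$, so $\rho_k=O_q(\epsilon^2+\delta)$. Our converses thus also constrain differential privacy of the count.

### B. Motivation

**Uniform aggregation reveals the counts.** Suppose $m\ge1$, and let $\mathbf a_k$ be the local mean of client $k$. For distinct $i,j,k$, consider $\langle\mathbf a_k-\mathbf a_i,\mathbf a_k-\mathbf a_j\rangle/d$. Given the counts, it averages $d$ independent products of Gaussians, and has mean $1/n_k$ and variance at most $5/(m^2d)$. The server therefore recovers $n_k$ with probability $1-O_q(1/d)$, without knowing $\mu$. A client with no samples returns the global anchor in [1], which also identifies it.

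**An accurate anchor helps to hide the counts.** Given a fixed anchor $\mathbf a$, the message $\sqrt{n_k}(\mathbf a_k-\mathbf a)$ has law $\mathcal N(\sqrt{n_k}(\mu-\mathbf a),I_d)$. It depends little on $n_k$ when $\mathbf a$ is near $\mu$. Such an anchor must itself be learned without revealing the counts.

## IV. Methodology

### A. Optimization Problem

A *profile of length $V$* is a measurable map $\beta:(0,V)\to\mathbb R^{\mathcal D}$ with $\mathbb E_q\beta(v)=1$ for every $v$. Its cost is
$$\Gamma(\beta)=\int_0^V\operatorname{Var}_q(\beta(v))\,\frac{dv}{v}.$$
It is *feasible* if $\int_0^V\beta_n(v)^2\,dv\le n$ for every $n\in\mathcal D$.

Informally, $v$ is the effective count collected so far, and $\beta_n(v)$ is the signal strength of a client with $n$ samples. Unequal strengths leak the count at a rate proportional to the current anchor error, which explains the weight $1/v$.

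For $m\ge1$ and $0<\gamma<\infty$, define
$$V_q(\gamma)=\sup\{V:\text{ some feasible profile of length }V\text{ has }\Gamma(\beta)\le\gamma\}. \tag{1}$$
Set $V_q(0)=m$ and $V_q(\infty)=M_{1/2}$.

### B. Federated Implementation

Choose *gains* $g_1,\dots,g_R:\mathcal D\to\mathbb R$ with $\sum_r g_r(n)^2\le n$. Put
$$\bar g_r=\mathbb E_qg_r,\qquad v_r=\sum_{j\le r}\bar g_j^2,\qquad N_r=N_0+Kv_r .$$

**Algorithm 1** (Count-hiding anchor update).

*Initialization.* The server sets $\mathbf a^{(0)}=0$. Client $k$ forms $g=(g_r(n_k))_{r\le R}$ and draws
$$(\nu_{k,r})_{r\le R}\sim\mathcal N\big(0,(I_R-gg^\top/n_k)\otimes I_d\big).$$
If $n_k=0$, it uses $\mathbf a_k=0$ and the identity covariance. For $r=1,\dots,R$:

1. *Local residual calculation.* Client $k$ sends $X_{k,r}=g_r(n_k)(\mathbf a_k-\mathbf a^{(r-1)})+\nu_{k,r}$.
2. *Global anchor aggregation.* The server broadcasts $\mathbf a^{(r)}=\mathbf a^{(r-1)}+(\bar g_r/N_r)\sum_kX_{k,r}$.

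The output is $\mathbf a^{(R)}$.

### C. Further Discussions

*Communication cost.* Each client sends $Rd$ numbers per category. No model is transmitted.

*Scope.* The guarantees concern anchor error and anchor messages. They do not bound classification error or the leakage from subsequent model uploads.

## V. Optimality Analysis

Assumptions 1–3 hold throughout. In limits, $q$ and $N_0$ are fixed, while $d$ may be bounded or may grow. We first evaluate the protocol.

**Lemma 1.** *Fix gains for which $g_1$ is a positive constant. As $K/d\to\infty$, Algorithm 1 satisfies*
$$\liminf V\ge v_R,\qquad \limsup\frac Kd\max_k\rho_k\le\sum_{r=2}^R\frac{\operatorname{Var}_q(g_r)}{v_{r-1}}.$$

To treat arbitrary protocols, let $S_k$ be the sum of client $k$'s features and let $\xi_k=S_k-n_k\mu$. Define two quadratic forms in $h\in\mathbb R^{\mathcal D}$:
$$A(h)=\frac1d\sum_k\operatorname{Var}\big(\mathbb E[h(n_k)\mid\mathcal F]\big),\qquad B(h)=\frac1{Kd}\sum_k\mathbb E\big\|\mathbb E[h(n_k)\xi_k\mid\mathcal F]\big\|^2 .$$
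The form $A$ measures leakage, and $B(1)$ is the Fisher information per client and coordinate.

**Lemma 2.** *Every $\rho$-hiding protocol satisfies $V\le B(1)$, and*
$$B(1)\le M_{1/2}+M_1\big(\rho+\sqrt{2\rho/d}\big), \tag{2}$$
$$B(1)\le m+2\bar n\sqrt{\frac{\rho}{q_m}}\left(1+\sqrt{\frac{K+1+N_0}{d}}\right). \tag{3}$$

These bounds settle the two ends of the tradeoff. The range between them needs the following key lemma. It allows $h$ to take negative values, and its constants do not depend on the number of handshakes.

**Lemma 3.** *Let $\mathbb E_qh=1$. There are $C,\varepsilon_0>0$, depending only on $q$ and $h$, with the following property. If $\lambda>0$ and $\varepsilon:=\rho+\lambda d/K\le\varepsilon_0$, then every $\rho$-hiding protocol with $V>0$ satisfies*
$$\log\left(1+\frac{\lambda V}{1+\lambda N_0/K}\right)\le A(h)+\lambda B(h)+C\,\frac Kd\,\varepsilon^{5/4}.$$

**Theorem 1 (Exact limit of count-hiding aggregation).** *Let $m\ge1$. If $\rho\to0$ and $K\rho/d\to\gamma\in[0,\infty]$, then*
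$$V^*(K,d,\rho)\longrightarrow V_q(\gamma).$$
*Algorithm 1 asymptotically attains every smaller value with a number of handshakes independent of $K$ and $d$. Two handshakes suffice when $\gamma=\infty$.*

**Corollary 1 (Shape of the limit).** *Let $m\ge1$ and $0<\gamma<\infty$. Then $m<V_q(\gamma)<M_{1/2}$. Let $\bar V>m$ solve*
$$\log\frac{\bar V}{m}-1+\frac m{\bar V}=\frac{1-q_m}{q_m}\,\gamma ,$$
*and let $m'$ be the second smallest count. Then $V_q(\gamma)\le\bar V$, with equality whenever $(\bar V-q_mm)^2\le(1-q_m)^2m'\bar V$. This condition holds for all small $\gamma$.*

Thus samples beyond the smallest count become useful precisely when $K$ reaches the order $d/\rho$. In the example of Table I, the optimal hiding protocol matches uniform aggregation at $\gamma\approx0.038$. No number of clients or handshakes recovers the accuracy of weighted aggregation as $\rho\to0$.

## VI. Two Variants: One Handshake and Missing Categories

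FedFM and FedFM-Lite both upload anchors once per round. Under this restriction, the dependence on $K$ disappears from (3).

**Theorem 2 (One handshake).** *For all $K$, $d$ and $N_0$, every $\rho$-hiding protocol with one handshake satisfies*
$$V\le m+2\bar n\sqrt{\frac{\rho}{q_m}}\left(1+\sqrt{\frac{2+N_0}{d}}\right).$$
*The value $V=m$ is attainable with zero leakage.*

At small leakage, a fixed improvement over $m$ in one handshake therefore requires a prior anchor whose squared error $d/N_0$ is already $O(\rho)$.

Ye et al. also test partitions in which clients lack some categories. This is the case $m=0$, and it costs an additional logarithm.

**Theorem 3 (Missing categories).** *Let $m=0$, $\rho\to0$ and $K/d\to\infty$. Then*
$$V^*(K,d,\rho)\longrightarrow\begin{cases}0,&\text{if }\ K\rho/(d\log(K/d))\to0,\\ M_{1/2},&\text{if }\ K\rho/(d\log(K/d))\to\infty.\end{cases}$$

Since leakage is an average over transcripts, it permits rare complete disclosures. The protocol for Theorem 3 uses this freedom: a random fraction $d/K$ of the clients reveal their counts. The proof also shows that this step is unnecessary when $K\rho/(d\log K)\to\infty$.

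## VII. Conclusion

Leaving counts out of FedFM's uploads does not hide them. For Gaussian features, positive i.i.d. counts and vanishing leakage, we found the exact accuracy of the best rule that does. It is governed by $K\rho/d$, and from a fixed prior it exceeds the smallest count only through interaction. Exact limits for non-Gaussian features and for an unknown count law remain open.

## Appendix

### A. Factorization of the Transcript

We use the standard product structure of communication protocols. Let $\omega_k$ collect the count, features and private coins of client $k$. List the messages in a fixed order of senders, and let $\Pi_i$ contain the public coins and the first $i$ messages. Write $\mathbb P_y$ and $\mathbb E_y$ for conditioning on $\mu=y$.

Under $\mathbb P_0$ the $\omega_k$ are independent given $\Pi_i$. This holds for $i=0$, and it persists because each message is a function of the past and of a single $\omega_k$. Giving each client $k$ the feature mean $y_k$ multiplies $\mathbb P_0$ by $\prod_kL_k(y_k)$, where
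$$L_k(y)=\exp\big(\langle y,S_k\rangle-n_k\|y\|^2/2\big).$$
Bayes' rule now gives two facts.

* **(F1)** For any such means, the $\omega_k$ are independent given $\Pi_i$. The conditional law of $\omega_k$ depends on the means only through $y_k$.
* **(F2)** Relative to its law under $\mathbb P_0$, the transcript has density $\prod_kp_k(y_k)$, where $p_k(y)=\mathbb E_0[L_k(y)\mid\Pi]$.

Since $S_k$ has all exponential moments, $p_k$ is almost surely positive and smooth. Differentiation at $y=\mu$ gives
$$s_k:=\nabla\log p_k=\mathbb E[\xi_k\mid\mathcal F],\qquad \frac{\Delta p_k}{p_k}=\mathbb E\big[\|\xi_k\|^2-n_kd\mid\mathcal F\big]. \tag{4}$$

### B. Proof of Lemma 1

We first derive two formulas valid for all gains. Put $e_r=\mu-\mathbf a^{(r)}$. The choice of $\nu_{k,r}$ gives
$$X_{k,r}=g_r(n_k)e_{r-1}+Z_{k,r},$$
where the $Z_{k,r}$ are i.i.d. $\mathcal N(0,I_d)$, independent of $\mu$ and the counts. Hence
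$$e_r=\frac{N_{r-1}}{N_r}(1-\theta_r)e_{r-1}-\frac{\bar g_r}{N_r}\sum_kZ_{k,r},\qquad \theta_r=\frac{\bar g_r}{N_{r-1}}\sum_k\big(g_r(n_k)-\bar g_r\big).$$
Given the counts, $e_r\sim\mathcal N(0,u_rI_d/N_r)$, where $u_0=1$ and, by induction,
$$u_r=\frac{N_{r-1}}{N_r}(1-\theta_r)^2u_{r-1}+1-\frac{N_{r-1}}{N_r}\le\exp\Big(2\sum_{j\le r}|\theta_j|\Big). \tag{5}$$

The posterior of $n_k$ given $\mathcal F$ is proportional to $q_n\exp(-\frac12\sum_r\|X_{k,r}-g_r(n)e_{r-1}\|^2)$. With $\delta_r(n)=g_r(n)-g_r(n_k)$, it follows that
$$\rho_k=\mathbb EF(t'+t''),\qquad F(t)=\frac{\operatorname{Var}_q(e^t)}{(\mathbb E_qe^t)^2}, \tag{6}$$
$$t'_n=\sum_r\delta_r(n)\langle Z_{k,r},e_{r-1}\rangle,\qquad t''_n=-\tfrac12\sum_r\delta_r(n)^2\|e_{r-1}\|^2 .$$
The function $F$ is smooth and bounded, and $F(t)=\operatorname{Var}_q(t)+O(\|t\|^3)$ on $\mathbb R^{\mathcal D}$. Given the counts, the variables $\langle Z_{k,r},e_{r-1}\rangle$ are martingale differences.

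Now let $g_1$ be a positive constant. Then $\theta_1=0$ and $\delta_1=0$. For $r\ge2$, the $\theta_r$ are uniformly bounded and tend to zero in probability. By (5), $u_r$ is bounded and $\limsup\mathbb Eu_r\le1$. This proves the claim about $V$.

Moreover, $t'=O(\sqrt{d/K})$ and $t''=O(d/K)$ in $L^3$. Thus (6) gives
$$\rho_k=\sum_{r\ge2}\operatorname{Var}_q(g_r)\,\mathbb E\|e_{r-1}\|^2+O\big((d/K)^{3/2}\big),$$
which proves the claim about leakage. ∎

### C. Proofs of Lemma 2 and Theorem 2

*The bound $V\le B(1)$.* We may assume that the error is finite. Given all data and coins, the posterior mean of $\mu$ is $\sum_kS_k/(N_0+\sum_kn_k)$. So $\sum_k\xi_k-N_0\mu$ has conditional mean zero, and
$$d=\mathbb E\Big\langle\hat{\mathbf a}-\mu,\sum_k\xi_k-N_0\mu\Big\rangle=\mathbb E\Big\langle\hat{\mathbf a}-\mu,\sum_ks_k-N_0\mu\Big\rangle .$$
By (F1), $\mathbb E\langle s_j,s_k\rangle=\mathbb E\langle\xi_j,\xi_k\rangle=0$ for $j\ne k$. Also $\mathbb E\langle s_k,\mu\rangle=0$. The last vector therefore has second moment $d(N_0+KB(1))$, and Cauchy–Schwarz gives $V\le B(1)$.

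It remains to bound $\mathbb E\|s_k\|^2$ for each $k$.

*Proof of (2).* Write $\xi_k=GZ$, where $G=\sqrt{n_k}$ and $Z\sim\mathcal N(0,I_d)$ is independent of $G$. Put $\hat G=\mathbb E[G\mid\mathcal F]$. Cauchy–Schwarz in $L^2(q)$ gives $\operatorname{Var}\hat G\le\rho M_1$. Conditional Cauchy–Schwarz gives $\|s_k\|^2\le\hat G\,\mathbb E[G\|Z\|^2\mid\mathcal F]$. Therefore
$$\mathbb E\|s_k\|^2\le d\,\mathbb E\hat G^2+\mathbb E\big[(\hat G-\mathbb EG)\,G(\|Z\|^2-d)\big]\le d(M_{1/2}+\rho M_1)+M_1\sqrt{2d\rho}.$$

*Proof of (3).* Let $x=x_{k,m}$, so that $0\le x\le1/q_m$ and $\|x-1\|_2\le\sqrt{\rho/q_m}$. For a fixed transcript, differentiation in $\mu$ gives
$$\nabla x=q_m^{-1}\mathbb E[1_{\{n_k=m\}}\xi_k\mid\mathcal F]-xs_k .$$
Let $\pi$ be the prior density and $p=\pi\prod_jp_j$. By (4) and (F1), $\operatorname{div}(ps_k)=pW$, where
$$W=\mathbb E\Big[\|\xi_k\|^2-n_kd+\Big\langle\xi_k,\sum_{j\ne k}\xi_j-N_0\mu\Big\rangle\,\Big|\,\mathcal F\Big].$$
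Jensen's inequality yields
$$\mathbb EW^2\le2d\,\mathbb E_qn^2+dM_1\big((K-1)M_1+N_0\big)\le\bar n^2d(K+1+N_0).$$

For almost every transcript, the field $(x-1)ps_k$ and its divergence are integrable, so the divergence integrates to zero. Averaging over transcripts gives
$$\mathbb E[x\|s_k\|^2]=\mathbb E[\langle s_k,\xi_k\rangle\mid n_k=m]+\mathbb E[(x-1)W].$$
The first term on the right is at most $\frac12\mathbb E[x\|s_k\|^2]+\frac12md$. Hence
$$\mathbb E[x\|s_k\|^2]\le md+2\|x-1\|_2\|W\|_2 .$$
Finally,
$$\mathbb E[(1-x)\|s_k\|^2]\le\|x-1\|_2(\mathbb E\|\xi_k\|^4)^{1/2}\le2\bar nd\,\|x-1\|_2 .$$
Adding the last two displays proves (3).

*Proof of Theorem 2.* With one handshake, $s_k$ and $x_{k,n}$ depend only on $\mu$, the public coins and client $k$'s message. Deleting the other clients changes neither $\mathbb E\|s_k\|^2$ nor $\rho_k$. We may therefore apply (3) to each client with $K=1$. Algorithm 1 with $R=1$ and $g_1=\sqrt m$ has $V=m$ and zero leakage, by (5) and (6). ∎

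### D. Proof of Lemma 3

Implied constants in this proof depend only on $q$ and $h$. Let $Y=\mu+\zeta$, where $\zeta\sim\mathcal N(0,\lambda I_d/K)$ is independent of everything else.

*Step 1: Accuracy forces information.* Put $N=N_0+KV$ and $\tau=K/\lambda$. The estimator $(N\hat{\mathbf a}+\tau Y)/(N+\tau)$ has mean squared error $d/(N+\tau)$. Given $Y$ alone, $\mu$ is Gaussian with covariance $I_d/(N_0+\tau)$. The Gaussian maximum entropy bound gives
$$I(\mu;\Pi\mid Y)\ge\frac d2\log\frac{N+\tau}{N_0+\tau}=\frac d2\log\left(1+\frac{\lambda V}{1+\lambda N_0/K}\right). \tag{7}$$

*Step 2: A comparison measure.* Let $w=h-1$. For $y\in\mathbb R^d$, consider the bounded martingale $H_{k,i}(y)=\mathbb E_y[w(n_k)\mid\Pi_i]$, which starts at zero. Write $H_k(y)$ for its last value and $D_{k,i}$ for its increments. Set
$$Q_k(y)=\sum_i\Big(\tfrac16D_{k,i}^2+\tfrac13\mathbb E_y[D_{k,i}^2\mid\Pi_{i-1}]\Big).$$
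By (F1), only the sender's martingale moves at each step.

We use the inequality $e^{z-z^2/6}\le1+z+z^2/3$ from [14]. It holds because the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$. Applying it at each step gives
$$\mathbb E_y\exp\sum_k\big(H_k(y)-Q_k(y)\big)\le1 .$$
Thus $\prod_kp_k(y)e^{H_k(y)-Q_k(y)}$ is a subprobability density for the transcript. Use it at $y=Y$ in place of the conditional density of $\Pi$ given $Y$. By Gibbs' inequality,
$$I(\mu;\Pi\mid Y)\le\sum_k\mathbb E\left[\log\frac{p_k(\mu)}{p_k(Y)}-H_k(Y)+Q_k(Y)\right]. \tag{8}$$

*Step 3: Moment estimates.* Fix $k$, and write $H=H_k(Y)$, $Q=Q_k(Y)$ and
$$\Lambda=\frac{L_k(Y)}{L_k(\mu)}=\exp\big(\langle\zeta,\xi_k\rangle-n_k\|\zeta\|^2/2\big).$$
Given $\zeta$ and $n_k$, the variable $\langle\zeta,\xi_k\rangle$ is $\mathcal N(0,n_k\|\zeta\|^2)$. For integers $|r|\le16$ and small enough $\varepsilon_0$,
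$$\mathbb E\Lambda^r\le\big(1-r(r-1)\bar n\lambda/K\big)^{-d/2}=O(1).$$
Every fixed $L^r$ norm of $\zeta$ is $O(\sqrt\varepsilon)$. The inequalities $|e^z-1|\le|z|(1+e^z)$ and $|e^z-1-z|\le z^2(1+e^z)$ then give
$$\|\Lambda-1\|_8=O(\sqrt\varepsilon),\qquad \|\Lambda-1-\langle\zeta,\xi_k\rangle\|_2=O(\varepsilon). \tag{9}$$

With $\mathcal G=\sigma(\Pi,\mu,Y)$, define
$$a=\mathbb E[\Lambda-1\mid\mathcal G],\quad b=\mathbb E[w(n_k)(\Lambda-1)\mid\mathcal G],\quad c=\mathbb E[w(n_k)\mid\mathcal F].$$
All three have mean zero. The norms $\|a\|_8$, $\|b\|_8$ and $\|c\|_2$ are $O(\sqrt\varepsilon)$, the last because $\mathbb Ec^2\le\rho\operatorname{Var}_q(h)$. Jensen's inequality gives $\|(1+a)^{-1}\|_2=O(1)$. By Bayes' rule,
$$\frac{p_k(Y)}{p_k(\mu)}=1+a,\qquad (1+a)H=b+c .$$
Since $H$ is bounded and $H=b+c-aH$, we have $\|H\|_2=O(\varepsilon^{1/2})$ and $\|H\|_4=O(\varepsilon^{1/4})$.

Use $|\log(1+a)-a+a^2/2|\le|a|^3\max\{1,(1+a)^{-1}\}$ and Hölder's inequality to obtain
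$$-\mathbb E\log(1+a)=\tfrac12\mathbb Ea^2+O(\varepsilon^{3/2}), \tag{10}$$
$$-\mathbb EH=\mathbb E[aH]=\mathbb E[a(b+c)]+O(\varepsilon^{3/2}). \tag{11}$$

*Step 4: The term $Q$.* Let $\mathbb P'$ have density $\Lambda$ with respect to $\mathbb P$. Under $\mathbb P'$, given $(\mu,Y)$, client $k$ has mean $Y$ and the other clients have mean $\mu$. By (F1), $H_{k,i}(Y)$ is then a martingale with the conditional variances used in the definition of $Q$. Consequently
$$\mathbb E'Q=\tfrac12\mathbb E'H^2=\tfrac12\mathbb E[H(b+c)]=\tfrac12\mathbb E(b+c)^2+O(\varepsilon^{5/4}), \tag{12}$$
where the error is at most $\|a\|_4\|H\|_4\|b+c\|_2$.

Let $J_i$ be the $i$th summand of $Q$. Because the martingale is bounded, $\mathbb E'[\sum_{j\ge i}J_j\mid\Pi_i,\mu,Y]=O(1)$. Hence
$$\mathbb E'Q^2\le2\,\mathbb E'\sum_iJ_i\sum_{j\ge i}J_j=O(\mathbb E'Q)=O(\varepsilon),$$
and so $\mathbb E'Q^{4/3}\le\mathbb E'(Q+Q^2)=O(\varepsilon)$. Also
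$$\mathbb E'|\Lambda^{-1}-1|^4=\mathbb E[\Lambda^{-3}|\Lambda-1|^4]=O(\varepsilon^2).$$
By Hölder's inequality,
$$|\mathbb EQ-\mathbb E'Q|=|\mathbb E'[Q(\Lambda^{-1}-1)]|=O(\varepsilon^{5/4}). \tag{13}$$

*Step 5: Completing the square.* By (10)–(13), the $k$th term of (8) is $\frac12\mathbb E(a+b+c)^2+O(\varepsilon^{5/4})$. By (9),
$$a+b=\big\langle\zeta,\mathbb E[h(n_k)\xi_k\mid\mathcal F]\big\rangle+O(\varepsilon)\quad\text{in }L^2 .$$
Since $\zeta$ is centered and independent of $\mathcal F$,
$$\mathbb E(a+b+c)^2=\frac\lambda K\,\mathbb E\big\|\mathbb E[h(n_k)\xi_k\mid\mathcal F]\big\|^2+\mathbb Ec^2+O(\varepsilon^{3/2}).$$
Sum over $k$, multiply by $1/d$, and combine with (7) and (8). ∎

### E. Proofs of Theorem 1 and Corollary 1

*The endpoints.* For $\gamma=0$, combine (3) with the protocol of Theorem 2.

For $\gamma=\infty$, the converse is (2). For attainability, fix $\theta\in(0,1)$ and take $g_1=\sqrt\theta$ and $g_2(n)=\sqrt{n-\theta}$. By Lemma 1, the leakage is $O(d/K)=o(\rho)$, and $\liminf V\ge\theta+(\mathbb E_q\sqrt{n-\theta})^2$. This tends to $M_{1/2}$ as $\theta\to0$.

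From now on $0<\gamma<\infty$, so $K/d\to\infty$.

*Removing slack.* Suppose that for every $\delta>0$ some profile of length $V$ satisfies
$$\Gamma(\beta)\le\gamma+\delta,\qquad \int_0^V\beta_n^2\le n+\delta\quad(n\in\mathcal D). \tag{14}$$
Then every $V'\in(0,V)$ admits a feasible profile of cost strictly below $\gamma$. Indeed, the profile $v\mapsto(1-\theta)\beta(vV/V')+\theta$ has cost at most $(1-\theta)^2(\gamma+\delta)$. Its squared integrals are at most $(V'/V)(n+\delta+\theta V)$. Since $n\ge1$, it suffices to choose $\theta$ small and then $\delta$ small.

*Attainability.* Let $0<V'<V_q(\gamma)$, and take a feasible profile $\beta$ of length $V'$ with $\Gamma(\beta)<\gamma$. Divide $(0,V')$ into $R$ intervals of length $\delta=V'/R$, and let $\beta^{(r)}$ be the average of $\beta$ on the $r$th. Use the gains
$$g_1=\sqrt{\delta/(1+\delta)},\qquad g_{r+1}=g_1\beta^{(r)}\quad(1\le r\le R).$$
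Jensen's inequality gives $\sum_rg_r(n)^2\le(\delta+n)/(1+\delta)\le n$. Since $v_r=rg_1^2$, it also gives
$$\sum_{r=1}^R\frac{\operatorname{Var}_q(g_{r+1})}{v_r}\le\sum_{r=1}^R\frac1{r\delta}\int_{(r-1)\delta}^{r\delta}\operatorname{Var}_q(\beta(v))\,dv\le\Gamma(\beta)<\gamma .$$
By Lemma 1 the protocol is eventually $\rho$-hiding, and $\liminf V\ge(V'+\delta)/(1+\delta)$. Let $R\to\infty$ and $V'\uparrow V_q(\gamma)$.

*Converse, first part: limiting inequalities.* Take any sequence of $\rho$-hiding protocols with effective counts bounded away from zero. The forms $A$ and $B$ are bounded. Pass to a subsequence along which $A$, $B$ and $V$ converge, and use the same letters for the limits. We must show that $V\le V_q(\gamma)$.

Lemmas 2 and 3 and homogeneity give, for all $h$ and all $\lambda>0$,
$$V\le B(1),\qquad(\mathbb E_qh)^2\log(1+\lambda V)\le A(h)+\lambda B(h). \tag{15}$$
For any orthonormal basis $(\phi_j)$ of $1^\perp$ in $L^2(q)$, and the indicator $1_n$ of any count $n$, we also have
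$$\sum_jA(\phi_j)\le\gamma,\qquad B(1_n)\le q_n^2n . \tag{16}$$
The first bound follows from Parseval's identity, $\sum_j\operatorname{Var}\mathbb E[\phi_j(n_k)\mid\mathcal F]=\rho_k$. The second follows from conditional Cauchy–Schwarz:
$$\mathbb E\big\|\mathbb E[1_n(n_k)\xi_k\mid\mathcal F]\big\|^2\le q_n\mathbb E\big[x_{k,n}1_n(n_k)\|\xi_k\|^2\big]\le q_n^2nd+O(d\sqrt\rho).$$

*Converse, second part: constructing a profile.* Fix $\ell\in(0,\infty)^{\mathcal D}$, and let $\mathsf L$ be multiplication by $\ell$ on $L^2(q)$. Choose the $\phi_j$ to diagonalize the compression of $\mathsf L$ to $1^\perp$, with eigenvalues $\lambda_j>0$. Then $\mathsf L\phi_j=\lambda_jh_j$, where $h_j=\phi_j+c_j$ for a scalar $c_j$.

The symmetric operator $\mathsf L-\sum_j\lambda_jh_j\otimes h_j$ annihilates $1^\perp$. Hence, for some scalar $\ell_*$,
$$\mathsf L=\ell_*\,1\otimes1+\sum_j\lambda_j\,h_j\otimes h_j . \tag{17}$$
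Evaluating the quadratic form at $1-\sum_jc_j\phi_j$, which is orthogonal to every $h_j$, shows that $\ell_*>0$. Taking the trace of (17) against $B$ and using (16) gives
$$\ell_*B(1)+\sum_j\lambda_jB(h_j)=\sum_n\frac{\ell_nB(1_n)}{q_n}\le\sum_nq_n\ell_nn .$$
Since $A(h_j)=A(\phi_j)$, inequalities (15) and (16) now imply
$$\ell_*V+\sum_jc_j^2\log(1+\lambda_jV)\le\gamma+\sum_nq_n\ell_nn . \tag{18}$$

Define a profile of length $V$ by
$$\beta(v)=1-\sum_j\frac{c_j\lambda_jv}{1+\lambda_jv}\,\phi_j .$$
It satisfies $\langle h_j,\beta(v)\rangle_q=c_j/(1+\lambda_jv)$. By (17),
$$\frac{\operatorname{Var}_q(\beta(v))}{v}+\langle\beta(v),\mathsf L\beta(v)\rangle_q=\ell_*+\sum_j\frac{c_j^2\lambda_j}{1+\lambda_jv}.$$
The integral over $(0,V)$ is the left side of (18). Thus, for every positive $\ell$, some profile of length $V$ satisfies
$$\Gamma(\beta)+\sum_nq_n\ell_n\int_0^V\beta_n^2\le\gamma+\sum_nq_n\ell_nn . \tag{19}$$

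*Converse, third part: separation.* Let $\mathcal C$ be the set of vectors that dominate $(\Gamma(\beta),(\int\beta_n^2)_n)$ coordinatewise for some profile of length $V$. It is convex, upward closed and contained in the nonnegative orthant.

If $(\gamma,(n)_n)$ lay outside its closure, a linear functional with nonnegative coefficients would separate them strictly. Slightly increasing all coefficients preserves the separation and makes them positive. After normalizing the first coefficient to one, this contradicts (19). So (14) holds for every $\delta>0$, and removing slack gives $V\le V_q(\gamma)$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Every profile satisfies $\operatorname{Var}_q(\beta)\ge\frac{q_m}{1-q_m}(1-\beta_m)^2$, with equality if its other coordinates agree. For $V>m$, put $\ell=1/m-1/V$. Then
$$\frac{(1-\beta_m)^2}{v}+\ell\beta_m^2\ge\frac{\ell}{1+\ell v}.$$
By integration, every feasible profile of length $V$ has
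$$\Gamma(\beta)\ge\frac{q_m}{1-q_m}\Big(\log\frac Vm-1+\frac mV\Big).$$
This gives $V_q(\gamma)\le\bar V$.

The cost bound is attained by $\beta_m=1/(1+\ell v)$ and $\beta_n=(1-q_m\beta_m)/(1-q_m)$ for $n\ne m$. Here $\int\beta_m^2=m$, and $1\le\beta_n\le(1-q_mm/V)/(1-q_m)$ for $n\ne m$. The stated condition makes this profile feasible at $V=\bar V$. That condition is strict at $\bar V=m$, so it holds for small $\gamma$. By monotonicity, $V_q(\gamma)>m$ for all $\gamma>0$.

Finally, expanding the square shows that every feasible profile satisfies
$$\sum_n\frac{q_n}{\sqrt n}\int_0^V\Big(\beta_n-\sqrt{n/M_{1/2}}\Big)^2dv\le\frac{M_{1/2}-V}{\sqrt{M_{1/2}}}.$$
Hence $V\le M_{1/2}$. If $V\to M_{1/2}$, the profiles converge in $L^2(0,M_{1/2}/2)$ to a vector that is constant in $v$ and has positive variance. By Fatou's lemma their costs diverge. So $V_q(\gamma)<M_{1/2}$. ∎

### F. Proof of Theorem 3

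*Below the threshold.* Take $h=1_0/q_0$ and $\lambda=(K/d)^{1/5}$ in Lemma 3. Since $\xi_k=0$ when $n_k=0$, we have $B(h)=0$. Also $A(h)=O(K\rho/d)=o(\log\lambda)$ and $(K/d)\varepsilon^{5/4}=O(1)$. Thus $\log(1+\lambda V/2)\le o(\log\lambda)$ whenever $V>0$, and $\limsup V^*\le0$. The output $\hat{\mathbf a}=0$ has $V=0$.

*Above the threshold.* The converse is (2). For attainability, let $d$ clients send $(n_k,S_k)$. Each has leakage $|\mathcal D|-1$. The posterior of $\mu$ is now Gaussian with precision $N_0'=N_0+\sum_{k\le d}n_k$. Comparison with a binomial variable gives $\mathbb E[1/N_0']=O(1/d)$.

Condition on these messages. Run Algorithm 1 on the other $K'=K-d$ clients, starting from the posterior mean and the precision $N_0'$. Use
$$R=\big\lceil\log_2(1+K'M_{1/2}/N_0')\big\rceil,\qquad g_r(n)=c_r\sqrt n ,$$
where the $c_r\ge0$ satisfy $\sum_rc_r^2=1$ and make the precision at most double at each step. Always $R=O(\log K)$, and Jensen's inequality gives $\mathbb ER=O(\log(K/d))$.

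In (5), every $|\theta_r|$ is at most $|\kappa|$, where
$$\kappa=\frac1{K'}\sum_{k>d}\sqrt{n_k/M_{1/2}}-1 .$$
Hoeffding's inequality gives $\mathbb Eu_r\le\mathbb Ee^{2R|\kappa|}=1+o(1)$, uniformly in the first messages. The final precision is $N_0'+K'M_{1/2}$, so $\liminf V\ge M_{1/2}$.

In (6), $F(t)=O(\min\{1,\|t\|^2\})$, and hence $F(t'+t'')=O(\|t'\|^2+\|t''\|)$. The conditional leakage of each remaining client is therefore
$$O\Big(\sum_rc_r^2\,\mathbb E\|e_{r-1}\|^2\Big)=O\Big(d\sum_r\frac{c_r^2}{N_{r-1}}\Big)=O(dR/K).$$
The average leakage over all clients is $O((d/K)\log(K/d))=o(\rho)$. A public random permutation of roles makes the protocol $\rho$-hiding.

If the initial disclosure is omitted, the same argument with $N_0'=N_0$ and $K'=K$ gives leakage $O(d\log K/K)$. ∎
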